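# The Implications of Unequal Memory for Case-Based Reasoners in Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies two case-based reasoners who look back over different numbers of time-steps when judging whether two situations are similar. We consider every finite two-player game without payoff ties. When the difference in memory is large enough, the stochastically stable outcomes are exactly the individually rational outcomes in which the player with the shorter memory uses an *unexploitable* action. This is an action against which her opponent cannot push her below her Maximin without falling below his own. If she has no memory, two time-steps of memory for her opponent are enough. If she has memory $k$, a difference exponential in $k$ is sufficient, and in one fixed $3\times2$ game an exponential difference is necessary. Memory lengths can therefore change the long-run behaviour of the model.

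## 1 Introduction

This paper is about strategic interactions between individuals who learn from experience but do not divide that experience into situations in the same way. Izquierdo and Gotts proposed a simple model in which the matter can be studied. Each player identifies the current situation by the last few outcomes, and chooses the action that paid best when last tried in that situation. Occasionally a player trembles and acts at random. The outcomes that keep a positive long-run frequency as trembles vanish are called *stochastically stable* (Young 1993).

Izquierdo and Gotts showed that these outcomes are individually rational, i.e. they give each player at least her Maximin, and they found no general characterisation of them. They also argued that memory lengths have no effect in the long run. We ask: *what do case-based reasoners end up playing when one of them looks much further back than the other?*

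The question has an exact answer. Let Ann have action set $A$ and memory $k$, and let Bob have action set $B$ and memory $m$. Call an action of Ann *exploitable* if some action of Bob gives her less than her Maximin while giving him at least his.

**Theorem.** *Consider a finite two-player game in which neither player is indifferent between two outcomes. Suppose that $k=0$ and $m\ge2$, or that*
$$m-k\ \ge\ 2(|B|+1)^2\,(|A||B|)^{3k}.\tag{1}$$
*Then an outcome is stochastically stable if and only if it is individually rational and Ann's action in it is not exploitable.*

The stable set can thus be read off the payoff matrix in linear time. No corresponding restriction is placed on Bob's action. We also show that the exponential dependence on $k$ cannot be avoided.

The intuition is as follows. Bob recognises some situations that arise only when Ann has been using a particular action. If he stumbles there on a reply that exploits her, she abandons the action. Those situations then become rare, and so do the trembles that could erase what he learnt in them. The same mechanism preserves whole sequences of actions that lead Ann back to a situation where she can be exploited, although Bob neither plans nor knows her payoffs.

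## 2 Case-based reasoning and memory

Case-based reasoners were placed in social dilemmas by Izquierdo et al. (2004). The model with trembles is due to Izquierdo and Gotts; see also Izquierdo (2008). Their argument for the irrelevance of memory groups situations into classes that look alike to all players, and treats the classes as separate copies of one Markov chain. This works when memories are equal. When they differ, Ann uses the same cases in several classes, so the classes interact. Section 4.2 gives a $2\times2$ game in which the conclusion fails.

The link between recalled payoffs and Maximin behaviour goes back at least to Sarin and Vahid (1999). Huck and Sarin (2004) proved convergence in generic games for players who recall a limited number of payoffs. The rule studied here is also $\varepsilon$-greedy Q-learning with learning rate one and discount factor zero. Stochastic stability of Q-learning in the Prisoner's Dilemma has been analysed without memory (Dolgopolov 2024) and with both players conditioning on the last outcome (*Memory-based Algorithmic Collusion* 2026). We know of no earlier characterisation for general two-player games with unequal memories.

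Lehrer (1988) and Ben-Porath (1993) showed that a sufficiently large advantage in recall or automaton size lets one player outwit another in a zero-sum game. Their players choose optimal strategies, whereas ours follow a fixed myopic rule.

Our proofs borrow two standard ideas. One is the analysis of single mutations developed by Nöldeke and Samuelson (1993) and Samuelson (1994). The other is to explore an unknown directed graph by walking to the nearest untried edge (see Deng and Papadimitriou (1999) on graph exploration).

## 3 The model

Let $X=A\times B$ be the set of outcomes. The payoff functions $u_1$ (Ann's) and $u_2$ (Bob's) are each one-to-one on $X$. The Maximin payoffs are
$$w_1=\max_a\min_b u_1(a,b),\qquad w_2=\max_b\min_a u_2(a,b),$$
and they are guaranteed by unique actions $a_0$ and $b_0$. An outcome $x$ is *individually rational* if $u_i(x)\ge w_i$ for both players. An action $a\in A$ is *exploitable* if
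$$u_1(a,b)<w_1\quad\text{and}\quad u_2(a,b)\ge w_2\qquad\text{for some }b\in B.$$

Throughout, $m\ge k\ge0$. We call the last $m$ outcomes the *window* and the last $k$ outcomes the *context*. A state of the system comprises:

- The current window.
- For each context $c\in X^k$, a table $V_c$. Its entry $V_c(a)$ is the payoff Ann obtained when she last played $a$ in context $c$.
- For each window $h\in X^m$, the corresponding table $W_h$ for Bob.

A table's *preferred* action is the one with the largest entry, and it is unique. In each time-step, player $i$ takes the preferred action of the current table with probability $1-\varepsilon\lambda_i$, where $\lambda_i>0$. Otherwise the player draws an action from a fixed distribution with full support. The players randomise independently. Each then overwrites the entry just used with the payoff received.

The original model also has aspiration thresholds, which govern behaviour while a table is incomplete. With probability one all tables are complete after finitely many time-steps, so we omit them.

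Every finite sequence of outcomes has positive probability. A sequence containing all words of length $m+1$ leads to the same state from every starting point. Hence the chain has a unique stationary distribution $\pi_\varepsilon$. It is a bounded rational function of $\varepsilon$, so it has a limit $\pi_0$ as $\varepsilon\to0$. A state is stochastically stable if $\pi_0$ gives it positive probability. The stochastically stable outcomes are the pairs of preferred actions in those states.

The entry of a Maximin action is never below $w_i$. Consequently, any other action can be preferred only if its entry exceeds $w_i$.

## 4 Results and Discussion

We first describe what single trembles can do. We then prove the Theorem, and finally examine how large the difference in memory has to be.

### 4.1 Dynamics between trembles

A step is *routine* if both players take their preferred actions. Routine steps define a deterministic map on states, whose periodic orbits we call *cycles*.

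**Lemma 1.** *On a cycle, every table keeps the same preferred action and every outcome is individually rational.*

**Proof.** Consider the sum of all the entries of a table except the largest. A routine step leaves this sum unchanged if the preferred action stays the same, and strictly lowers it otherwise. So the preferred action cannot change on a cycle. A payoff below the Maximin would change it. ∎

A *move* is either a routine step from any state, or a step from a state on a cycle in which exactly one player departs from the preferred action. A *component* is a minimal non-empty set of states that no move leaves. Any state of a component can be reached from any other by moves. The next lemma is the single-mutation argument credited in Section 2.

**Lemma 2.** *The stochastically stable states are the states on the cycles of some non-empty collection of components.*

**Proof.** The distribution $\pi_0$ is invariant under routine steps, so it is supported on cycles and is constant on each. For a set $Q$ of cycles, let $Z(Q)$ be the set of states whose routine path ends in $Q$. Under $\pi_\varepsilon$, the probability flows into and out of $Z(Q)$ are equal.

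Let $\Gamma$ be a stable cycle, and suppose that one move followed by routine steps leads from it to another cycle $\Gamma'$. Whenever $\Gamma'\in Q$ and $\Gamma\notin Q$, the flow into $Z(Q)$ is at least $\delta\varepsilon$ for some $\delta>0$ and all small $\varepsilon$.

First take $Q=\{\Gamma'\}$. The outflow is $O(\varepsilon\,\pi_\varepsilon(Z(Q)))$, so $\Gamma'$ is stable. Next let $Q$ consist of all cycles reachable from $\Gamma'$ by moves. Leaving $Z(Q)$ requires two simultaneous trembles or a tremble at a state outside the cycles, so the outflow is $o(\varepsilon)$. Hence $\Gamma\in Q$.

By induction, every cycle reachable from $\Gamma$ is stable and leads back to $\Gamma$. The states reachable from $\Gamma$ therefore form a component whose cycles are all stable. ∎

Some windows reveal what Ann is about to do. Let $h$ be a window ending in context $c$. Among its last $m-k$ outcomes, list in chronological order those that are immediately preceded by $c$, say $y_1,\dots,y_l$. We say that $h$ *announces* $a$ if, for some $j<l$,
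$$\text{Ann's action is }a\text{ in each of }y_j,\dots,y_l,\qquad\text{and}\qquad u_1(y_l)\ge u_1(y_j).$$
A window announces at most one action. If it announces none, it is *silent*.

**Lemma 3.**
*(a) In any state of a component, if the window announces $a$ then Ann prefers $a$.*

*(b) Among any $m-k+1$ consecutive time-steps of play along a cycle, at most $|B|+1$ have a given context and a silent window.*

**Proof.** (a) The state is reached by a history that goes round a cycle as many times as we wish, makes at most one non-routine move, and continues with routine steps.

Ann preferred $a$ when $y_{j+1}$ occurred. This is clear if that step was routine. If it was not, then $y_j$ occurred on the cycle, and Lemma 1 gives the same conclusion. Thus, just after $y_j$, the entry $V_c(a)=u_1(y_j)$ was the largest in its table. No other entry of that table has changed since, and now $V_c(a)=u_1(y_l)\ge u_1(y_j)$.

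(b) Let $t_1<t_2<\cdots$ be the visits to the context within the interval. Ann takes the same action at all of them, and at time $t_i$ the earlier ones all appear in the list above. If $i\ge2$ and the window at $t_i$ is silent, her payoff at $t_{i-1}$ is strictly below her payoffs at $t_1,\dots,t_{i-2}$. One action has only $|B|$ possible payoffs, so this holds for at most $|B|$ values of $i\ge2$. ∎

We also need to measure how far a table is from preferring a target action. Let $T$ be a table whose owner has Maximin action $o$ and Maximin payoff $w$. For a target $z$, define
$$d_z(T)=\#\{x\notin\{z,o\}:T(x)>w\}+\eta,$$
where
$$\eta=\begin{cases}2&\text{if }T(z)<w,\\ 1&\text{if }z\ne o,\ T(z)>w\text{ and }T(o)>w,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Let $T$ be a player's current table, with preferred action $x$.*

*(a) If the owner plays $x$, then $d_z(T)$ can rise only if $x=z$ and the payoff is below $w$. It strictly falls if $x\ne z$ and the payoff is below $w$.*

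*(b) Suppose that the state is on a cycle and $x\ne z$. If $T(z)\ge w$, or if $z$ earns at least $w$ against the opponent's preferred action, then some move strictly lowers $d_z(T)$.*

**Proof.** (a) If $x\notin\{z,o\}$, then $x$ is counted in the first term before the step, and ceases to be counted if the payoff is below $w$. If $x=z$ and the payoff is at least $w$, the value of $d_z(T)$ does not change. If $x=o\ne z$, the payoff is at least $w$. In this case $\eta$ could rise only if $T(o)=w<T(z)$ beforehand, and then $o$ would not be preferred.

(b) If $T(z)<w$, let the owner play $z$ against the opponent's preferred action. Then $\eta$ falls. If $T(z)\ge w$, let the owner play $x$ and let the opponent take the action that is worst for the owner. When $x\ne o$, the payoff is below $w$ and the first term falls. When $x=o$, the entry $T(o)>T(z)>w$ becomes $w$, and $\eta$ falls. ∎

A *plan* consists of a set $D$ of windows and a map $\sigma:D\to B$ with the following property. For each $h\in D$, either $\sigma(h)=b_0$, or $h$ announces an action $a$ with $u_2(a,\sigma(h))\ge w_2$. A cycle *obeys* the plan if Bob plays $\sigma(h)$ whenever its window $h$ is in $D$. The next lemma shows that trembles can teach Bob any plan whose situations keep recurring.

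**Lemma 5.** *Let $(D,\sigma)$ be a plan. If a component contains a cycle that visits $D$, then it contains a cycle that visits $D$ and obeys the plan.*

**Proof.** Put $\Phi=\sum_{h\in D}d_{\sigma(h)}(W_h)$. By Lemma 3(a), in every state of the component with window $h\in D$, the action $\sigma(h)$ earns at least $w_2$ against Ann's preferred action. By Lemma 4(a), routine steps in the component do not raise $\Phi$, so $\Phi$ is constant on each of its cycles. Moves from cycles that avoid $D$ leave $\Phi$ unchanged.

Among the cycles of the component that visit $D$, choose $\Gamma$ with the least $\Phi$. If $\Gamma$ disobeys the plan, Lemma 4(b) provides a move that lowers $\Phi$. Make that move, follow any path of moves back to $\Gamma$, and stop at the first state lying on a cycle that visits $D$. Every move on this part of the path is routine or starts on a cycle that avoids $D$. We have therefore reached a cycle that visits $D$ and has a smaller $\Phi$, which is a contradiction. ∎

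### 4.2 Long-run behaviour

Write $n=|X|^k$ for the number of contexts, and put $r=|B|+1$. We begin with a bound that holds for all memory lengths.

**Proposition 1.** *On the cycles of any component, Ann plays exploitable actions only at silent windows. Consequently, as $\varepsilon\to0$, the limiting long-run frequency of her exploitable actions is at most $rn/(m-k+1)$.*

**Proof.** Let $D$ be the set of windows that announce an exploitable action, and let $\sigma$ select a reply that exploits the announced action. This is a plan. A cycle of a component that visited $D$ and obeyed it would give Ann less than $w_1$, contrary to Lemma 1. By Lemma 5, no cycle of a component visits $D$. The first claim now follows from Lemma 3(a). The second follows from Lemma 2, by averaging Lemma 3(b) around each cycle. ∎

This leaves room for an exploitable action in a context that Ann visits only seldom. To exclude it, we use a plan that searches for such a context.

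**Proposition 2.** *If $k=0$ and $m\ge2$, or if (1) holds, then no stochastically stable outcome contains an exploitable action of Ann.*

**Proof.** By Lemma 2, it suffices to consider the cycles of components.

Suppose first that $k=0$ and $m\ge2$. Ann takes a single action on any cycle. Her payoff cannot strictly decrease at every step, so some window announces that action. By Proposition 1, it is not exploitable.

Now assume (1), which reads $m-k\ge2r^2n^3$. Call an outcome *tolerable* if it gives Bob at least $w_2$.

*Step 1: the plan.* Let $D$ be the set of windows in which Ann uses an exploitable action in one of the last $m-k$ outcomes. For $h\in D$, consider the outcomes after the most recent such use. The context in which each of them occurred can be read from $h$.

Form a directed graph $G(h)$ whose vertices are all the contexts. Whenever one of these outcomes $x$ occurred in context $c$, include an edge labelled $x$ from $c$ to the resulting context. Repetitions are ignored. Call $c$ *exhausted* if, for some $a$, every tolerable outcome $(a,b)$ labels an edge leaving $c$. Since $(a,b_0)$ is always tolerable, a vertex without outgoing edges is not exhausted.

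If $h\in D$ ends in context $c$ and announces $a$, define $\sigma(h)$ by two rules:

1. If $c$ is not exhausted, choose $b$ such that $(a,b)$ is tolerable and labels no edge leaving $c$.
2. If $c$ is exhausted, take a shortest path in $G(h)$ from $c$ to the set of unexhausted vertices. If such a path exists and its first label is a tolerable outcome $(a,b)$, choose $b$.

In all remaining cases put $\sigma(h)=b_0$. This defines a plan.

Suppose that some cycle of a component contains an exploitable action. That cycle visits $D$. By Lemma 5, the component has a cycle $\Gamma$ that contains an exploitable action and obeys the plan. Regard play along $\Gamma$ as an infinite periodic sequence, and call a time *exposed* if Ann's action at that time is exploitable.

*Step 2: consecutive exposed times are at most $L=2rn^2$ apart.* Suppose that $\tau<\tau'$ are consecutive exposed times with $\tau'-\tau>L$. For $\tau<t\le\tau+L$, the window at time $t$ belongs to $D$. Its graph $G_t$ records the times $\tau+1,\dots,t-1$.

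By Lemma 1, all recorded outcomes are tolerable, and Ann's action is a function of the context. The context at time $\tau'$ therefore has no outgoing edge in $G_t$, and is not exhausted. Moreover, any outcome that $\Gamma$ produces at an exhausted context already labels an edge leaving that context. Following $\Gamma$ forward from time $t$ thus traces a path in $G_t$ to an unexhausted vertex. Hence rule 2 applies whenever the context is exhausted and the window is not silent.

Call $t$ *special* if its window is silent or its context is not exhausted in $G_t$. By Lemma 3(b), at most $rn$ of the $L$ times are silent. Every other special time adds a new edge by rule 1, and there can be at most $|B|n$ edges. So at most $(2r-1)n$ times are special.

At a time that is not special, the graph does not change, and the distance from the current context to the unexhausted vertices falls by one. That distance is at most $n-1$, so any $n$ consecutive times include a special one. This gives at least $L/n=2rn$ special times, a contradiction.

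*Step 3: conclusion.* By Step 2, some $rn+1$ exposed times lie within $rnL+1\le m-k+1$ consecutive time-steps. Their windows are all silent by Proposition 1. Lemma 3(b) allows only $rn$ silent times in such an interval. So no cycle of a component contains an exploitable action. ∎

The converse needs a smaller difference in memory.

**Proposition 3.** *If $m-k\ge2|A|^k$, then every individually rational outcome $(\alpha,\beta)$ in which $\alpha$ is not exploitable is stochastically stable.*

**Proof.** By Lemma 2, it suffices to show that every component $K$ has a cycle containing $(\alpha,\beta)$.

Let $h^*$ be the window consisting of $m$ copies of $(\alpha,b_0)$. It announces $\alpha$, since $m-k\ge2$. Let $E$ be the set of windows that announce an action other than $\alpha$. Give Bob the target $z(h^*)=\beta$, and the target $z(h)=b_0$ at every other window. In every state of $K$, his current target earns at least $w_2$ against Ann's preferred action. Define
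$$\Psi_1=\sum_{h\notin E}d_{z(h)}(W_h),\qquad \Psi_2=\sum_{c}d_\alpha(V_c),\qquad \Psi_3=\sum_{h\in E}d_{b_0}(W_h),$$
and order the triples $\Psi=(\Psi_1,\Psi_2,\Psi_3)$ lexicographically.

*Step 1: routine steps in $K$ do not raise $\Psi$.* By Lemma 4(a), they raise neither $\Psi_1$ nor $\Psi_3$. If $\Psi_2$ rises, then Ann prefers $\alpha$ and receives less than $w_1$. By Lemma 3(a), the window is not in $E$. As $\alpha$ is not exploitable, Bob receives less than $w_2$. His action is therefore not his target, and $\Psi_1$ strictly falls by Lemma 4(a).

It follows that the minimum of $\Psi$ over $K$ is attained throughout some cycle $\Gamma$. No move from $\Gamma$ can lower $\Psi$.

*Step 2: on $\Gamma$, Bob plays his target at every window outside $E$.* Otherwise Lemma 4(b) would give a move that lowers $\Psi_1$.

*Step 3: $\Gamma$ avoids $E$.* Suppose that a state of $\Gamma$ has its window in $E$. Let $c$ be its context and $b$ Bob's preferred action. Ann does not prefer $\alpha$, and no move from this state changes $\Psi_1$.

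If $V_c(\alpha)\ge w_1$ or $u_1(\alpha,b)\ge w_1$, then Lemma 4(b) gives a move that lowers $\Psi_2$. Otherwise, let Ann tremble to $\alpha$. Her entry for $\alpha$ stays below $w_1$, so $\Psi_2$ is unchanged. Bob receives less than $w_2$ because $\alpha$ is not exploitable, so $\Psi_3$ falls by Lemma 4(a). Both cases contradict minimality.

*Step 4: $\Gamma$ visits $h^*$.* Suppose not. By Steps 2 and 3, Bob always plays $b_0$ on $\Gamma$. At most $|A|^k$ contexts then occur, and each determines the next outcome. The sequence of outcomes therefore has period at most $|A|^k$.

Since $m-k\ge2|A|^k$, every window shows the two previous visits to the current context, and their outcomes are identical. Every window thus announces Ann's action, which must be $\alpha$ by Step 3. So every outcome is $(\alpha,b_0)$ and the window is $h^*$, a contradiction.

At $h^*$, Ann plays $\alpha$ by Lemma 3(a) and Bob plays $\beta$ by Step 2. ∎

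**Proof of the Theorem.** Necessity follows from Lemmas 1 and 2 and Proposition 2. Either hypothesis implies $m-k\ge2|A|^k$, so sufficiency follows from Proposition 3. ∎

| Game A | $b_0$ | $b_1$ |
|---|---|---|
| $a_0$ | **3, 2** | 2, 1 |
| $a_1$ | 4, 4 | 1, 3 |

| Game B | $b_0$ | $b_1$ |
|---|---|---|
| $a_0$ | **4, 3** | 3, 1 |
| $a_1$ | **5, 4** | 2, 2 |
| $a_2$ | 6, 5 | 1, 6 |

| Game C | $b_0$ | $b_1$ |
|---|---|---|
| $a_0$ | **4, 2** | 2, 1 |
| $a_1$ | 3, 3 | 1, 4 |

**Fig. 1.** Ann chooses the row and receives the first payoff. The outcomes in bold are those that are stochastically stable under the hypotheses of the Theorem.

The Theorem has the following consequences.

- **Memory matters, and more of it can harm both players.** In Game A, $(a_1,b_0)$ is the only Nash equilibrium and the best outcome for both. With $k=m=0$ it is stochastically stable. Indeed, by Lemma 1 every cycle repeats either $(a_0,b_0)$ or $(a_1,b_0)$, and one tremble by Ann leads from the former to the latter. With $k=0$ and $m\ge2$, only $(a_0,b_0)$ is stable.
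- **It matters who has the longer memory.** If Bob has no memory in Game A and Ann has memory at least two, the Theorem with the roles exchanged makes $(a_1,b_0)$ stable again.
- **Dominated actions affect the selection.** The action $b_1$, which makes $a_1$ exploitable in Game A, is strictly dominated.
- **The Maximin pair survives.** Under the hypotheses of the Theorem, $(a_0,b_0)$ is stable in every game, since $a_0$ is never exploitable.
- **In zero-sum games, the same hypotheses confine Ann to $a_0$.** Any other action admits a reply with $u_1<w_1\le-w_2$, and hence with $u_2>w_2$.

### 4.3 The difference in memory that is needed

The formula in the Theorem can fail even when Bob's memory is exponentially longer than Ann's. Ann's behaviour can follow a cycle so long that he never sees her use the exploitable action twice.

**Proposition 4.** *In Game B the action $a_2$ is exploitable. Nevertheless, $(a_2,b_0)$ is stochastically stable whenever $k\ge1$ and $0\le m-k\le 2^{k-1}/k-1$.*

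**Proof.** Here $w_1=w_2=3$, so $b_1$ exploits $a_2$. The individually rational outcomes are $(a_0,b_0)$, $(a_1,b_0)$ and $(a_2,b_0)$. Denote them by $0$, $1$ and $2$, and call words in $0$ and $1$ *binary*. By Lemma 2, it suffices to rule out a component $K$ whose cycles are all binary. Suppose that $K$ is one.

*Step 1: Bob's preferences are fixed in $K$.* Bob prefers $b_1$ at $h$ exactly when $W_h(b_1)=6$. A routine step cannot create such an entry. Nor can a move from a binary cycle, where $(a_2,b_1)$ requires two trembles. All states of $K$ communicate, so no move in $K$ destroys such an entry either.

Thus Bob prefers $b_1$ on a fixed set $S$ of windows. In a state of $K$ with window in $S$, Ann must prefer $a_2$, since otherwise the routine step would destroy the entry.

*Step 2: play at non-binary contexts is fixed in $K$.* Ann's tables at these contexts are used only in routine steps. By the monotone sum in the proof of Lemma 1, their preferred actions are constant on $K$. Bob plays $b_0$ at these contexts, since $(a_2,b_1)$ would change Ann's preference. Hence routine play from a non-binary context follows a path that depends only on that context, until it reaches a binary context. It does reach one, because all cycles of $K$ are binary.

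*Step 3: $K$ contains a long cycle.* Fix a cyclic binary sequence $H$ of length $2^k$ that contains every binary context exactly once (de Bruijn 1946). Let $f(c)\in\{a_0,a_1\}$ be Ann's action in the outcome that follows $c$ in $H$.

By Step 1 and Lemma 4(a), routine steps in $K$ do not raise $\sum_{c\text{ binary}}d_{f(c)}(V_c)$. Its minimum over $K$ is therefore attained on a cycle $\Gamma$. By Lemma 4(b), Ann follows $f$ on $\Gamma$, so the outcomes of $\Gamma$ run through $H$. In particular, no window of the periodic sequence $H$ is in $S$.

*Step 4: two contexts far apart.* Arrange the binary contexts on a circle of length $2^k$ in the order of $H$. Call two of them *twins* if they differ only in their oldest symbol. Let $\Delta$ be the largest circular distance between twins.

Appending a binary symbol to a context, and dropping the oldest, yields either its successor in $H$ or the successor of its twin. This changes the position by at most $\Delta+1$. Any binary context can be turned into any other in $k$ such steps, so $k(\Delta+1)\ge2^{k-1}$. Hence $\Delta\ge m-k$.

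Choose twins at distance $\Delta$. The outcome $2$ takes both to the same non-binary context, and by Step 2 routine play leads from there to a definite binary context $e$. Follow $H$ starting at $e$, and let $c^*$ be the second of the two twins encountered, counting $e$ itself if it is one of them. Reaching $c^*$ takes at least $\Delta$ steps.

*Step 5: the contradiction.* At a state of $\Gamma$ with context $c^*$, let Ann tremble to $a_2$. She receives 6, so she now prefers $a_2$ there. Routine play reaches $e$ and, by Step 1, then follows $H$ to $c^*$. On arrival the last $k+\Delta\ge m$ outcomes form a segment of $H$, so the window is not in $S$. The outcome is again $2$, and the same sequence of outcomes repeats for ever. Thus $K$ has a cycle that is not binary. ∎

For Game B, the smallest difference $m-k$ from which the formula always holds therefore lies between $2^{k-1}/k-1$ and $18\cdot216^k$. When Ann has no memory, the threshold in the Theorem is exact.

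**Proposition 5.** *In Game C with $k=0$ and $m=1$, the outcome $(a_1,b_0)$ is stochastically stable although $a_1$ is exploitable.*

**Proof.** Here $w_1=w_2=2$, so $b_1$ exploits $a_1$. If $(a_1,b_0)$ were not stable, some component would have only the outcome $(a_0,b_0)$ on its cycles. As in Step 1 above, Bob would prefer $b_1$ on a fixed set $S$ of windows, at which Ann never prefers $a_0$.

From a cycle, let Ann tremble to $a_1$. She still prefers $a_0$, so the window $(a_1,b_0)$ is not in $S$. Play returns to a cycle with $V(a_1)=3$. Now let Bob tremble to $b_1$, after which Ann prefers $a_1$.

If the window $(a_0,b_1)$ is not in $S$, then $(a_1,b_0)$ is played for ever, a contradiction. If it is in $S$, play returns to a cycle with $V(a_1)=1$. A further tremble to $b_1$ then leaves Ann preferring $a_0$ at a window in $S$, which is again a contradiction. ∎

## 5 Conclusions

This paper has determined the stochastically stable outcomes of two case-based reasoners whose memories are sufficiently unequal, in every finite game without payoff ties. The player with the shorter memory loses exactly her exploitable actions, and all the remaining individually rational outcomes persist. The difference in memory needed for this grows exponentially with her memory in the worst case. The loss need not benefit her opponent, since it can remove the outcome that both like best.

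The results concern vanishing trembles with fixed memories, and they do not say how long the process takes to reach its long-run behaviour. For intermediate differences in memory, Propositions 1 and 3 give partial information but no characterisation. The exact rate of exponential growth also remains open, as do games with payoff ties or more than two players.
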